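# Limits of Splitting Schemes for the Dual-Porosity Model

Claude

*Autonomous unpublished manuscript*

**Counting Compact-Stencil Scalar Solves in Heterogeneous Media**

**Abstract.** Segregated solvers treat a coupled system by calling a scalar solver repeatedly. For the dual-porosity model with constant coefficients, two calls are enough. We ask how many are needed for heterogeneous coefficients. We consider the finite-volume system on an $N\times N$ grid, with arbitrary positive face transmissibilities and transfer coefficients. We allow every linear scheme built from local operations of fixed range and from scalar solves with at most nine-point stencils on the same grid. The matrices may depend on the whole medium and may change from one solve to the next.

We prove that, in the worst case, $\Omega(\log^*N)$ solves are needed to reduce the energy-norm error by any fixed factor. Hence no such scheme converges uniformly in the mesh and the coefficients. For an exact solution, the worst-case number of solves is $\Theta(\log N)$, against at most four in one dimension. For symmetric additive preconditioners built from five-point diffusion–reaction solves, with transfer operators that are local in at least one field, a coefficient-independent condition number takes $\Theta(N)$ solves. With $o(N)$ such solves, the worst-case condition number on each large grid grows at least linearly in the ratio of the two mobilities. A simple relaxation operator attains linear growth with two solves.

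**Keywords:** splitting schemes, dual porosity, approximate Schur complement, parameter robustness, lower bounds

## 1. Introduction

Systems of partial differential equations are often solved one field at a time. Such segregated methods reuse existing scalar solvers, whereas monolithic methods need a solver for the whole system. The price is an outer iteration, which can be slow when the coupling is strong.

Nuca, Storvik, Radu and Icardi [1] describe these iterations through a general relaxation operator, which they construct from an approximate Schur complement. On their heterogeneous two-dimensional dual-porosity test, the gain from their Schur-based Partial Jacobi (SPJ) relaxation fades under refinement. The best variant takes 28, 40 and 50 iterations on three successive meshes, against 59, 60 and 57 for Block-Gauss-Seidel. It is natural to ask whether a better relaxation operator could give convergence that is uniform in the mesh and in all coefficients.

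For constant coefficients, uniform decoupling is known. Piersanti et al. [2, 3] diagonalise the multiple-network equations by a change of variables, and note that their approach has not been studied for spatially varying parameters. The robust fixed-stress method of [4] separates flow from mechanics, but keeps the pressures coupled. Robust monolithic solvers are also available. These include multigrid methods that are uniform in the coupling strength [5], and solvers for symmetric diagonally dominant matrices with arbitrary weights [6]. To our knowledge, no earlier result excludes a segregated method that is robust for all dual-porosity media.

In this work we exclude it in two dimensions, for finite volumes with arbitrary positive face transmissibilities and scalar solves with compact stencils on the given grid. We prove three results, for local operations of any fixed range.

* No bounded number of scalar solves, however they are combined linearly, reduces the energy-norm error by a fixed factor for all meshes and media (Theorem 3).
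* The worst-case number of scalar solves for an exact solution is $\Theta(\log N)$. In one dimension four suffice (Theorems 2 and 4).
* For the symmetric additive preconditioners of Section 6, robustness takes $\Theta(N)$ solves (Theorem 5). In this class, the linear dependence on the mobility ratio achieved in Theorem 1 cannot be improved by any fixed number of solves.

The first two lower bounds rest on one observation. The coupled system carries two values per cell across a line of cells, while a scalar solve carries one. A single bottleneck of this kind is overcome by a second solve. We construct nested bottlenecks that no fixed number of solves can overcome.

Several tools are borrowed. The rank bound for one solve is a form of the nullity theorem [7]. The upper bounds use nested dissection [8] and the classical formula for block tridiagonal inverses [9]. Theorem 4 uses the folded Wronskian argument of Guruswami and Kopparty [10], in the rank-condenser form of [11]. Theorem 5 uses Vaidya's maximum spanning tree approximation [12] and the maximal-volume principle [13]. Related questions about simulating one mesh by a weaker one have been studied for parallel computers with buses [14, 15].

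Sections 2 and 3 define the model and the schemes. Section 4 gives upper bounds, and Section 5 the general lower bounds. Section 6 treats the symmetric additive case.

## 2. Model problem

The dual-porosity equations for the pressures $u$ and $v$ are

$$-\nabla\cdot(m_u\nabla u)+\beta(u-v)=f_1,\qquad -\nabla\cdot(m_v\nabla v)+\beta(v-u)=f_2,$$

with homogeneous Dirichlet conditions. We use two-point finite volumes on $N\times N$ cells. Let $\nabla_eu$ be the difference of $u$ across a face $e$, with value zero outside the domain. A *medium* is a choice of transmissibilities $a_e,d_e>0$ on the faces and of transfer coefficients $\beta_x>0$ in the cells. The face values are free: they need not be averages of cell values.

For $w=(u,v)$, the discrete operator is defined by

$$\|w\|_{\mathcal A}^2=w^\top\mathcal Aw=\sum_ea_e(\nabla_eu)^2+\sum_ed_e(\nabla_ev)^2+\sum_x\beta_x\big(u(x)-v(x)\big)^2. \tag{1}$$

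Write $K_u$ and $K_v$ for the matrices of the first two sums, and $\beta=\operatorname{diag}(\beta_x)$. The system is

$$\mathcal Aw=f,\qquad \mathcal A=\begin{bmatrix}A&B\\C&D\end{bmatrix}=\begin{bmatrix}K_u+\beta&-\beta\\-\beta&K_v+\beta\end{bmatrix}. \tag{2}$$

We view (1) as the energy of a resistor network with two *layers*. Each cell contains a $u$-node and a $v$-node, joined by a transfer edge of conductance $\beta_x$. Nodes of the same layer are joined across faces, and boundary faces lead to the ground. The Euclidean norm is denoted by $|\cdot|$.

## 3. Segregated schemes

### 3.1. Relaxed block iterations

With the second equation solved first, a sweep of the relaxed iteration of [1] reads

$$\begin{aligned}Cu^p+Dv^{p+1}+L_v(v^{p+1}-v^p)&=f_2,\\ Au^{p+1}+Bv^{p+1}+L_u(u^{p+1}-u^p)&=f_1.\end{aligned} \tag{3}$$

Block-Gauss-Seidel has $L_u=L_v=0$. Block-SOR uses multiples of $A$ and $D$. For (2), the $\ell$-scheme and all SPJ variants use diagonal relaxation operators.

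### 3.2. General schemes

A matrix has *range $r$* if it couples only cells whose coordinates differ by at most $r$. Thus a scalar matrix of range one has at most a nine-point stencil.

**Definition 1.** A *segregated scheme with $k$ solves and range $r$* computes scalar grid functions $y_1,\dots,y_k$ and an output $\tilde w$ by

$$Q_ty_t=\Lambda_{t0}f+\sum_{j<t}\Lambda_{tj}y_j\quad(1\le t\le k),\qquad \tilde w=\Lambda_0f+\sum_{j\le k}\Lambda_jy_j. \tag{4}$$

Here the $Q_t$ are invertible matrices of range one, and all matrices $\Lambda$ have range $r$. The *error factor* of the scheme is

$$\sup_{f\ne0}\frac{\|\tilde w-w\|_{\mathcal A}}{\|w\|_{\mathcal A}},\qquad w=\mathcal A^{-1}f.$$

The scheme is *exact* if its error factor is zero.

The matrices in (4) may depend on the medium in any way, and their set-up cost is ignored. They need not be symmetric or definite. Returning $\tilde w=0$ gives error factor one.

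Starting from zero, $p$ sweeps of (3) form a scheme with $k=2p$ and $r=1$, provided that the relaxation operators have range one. These operators may change in every sweep. The definition also covers cellwise changes of variables, auxiliary scalar equations and multi-step recurrences.

## 4. Schur-based upper bounds

### 4.1. A mesh-independent relaxation

We first record what one sweep can achieve when the ratio of the mobilities is bounded on one side. Using a combined diffusion operator in place of the Schur complement is in the spirit of preconditioners for the bidomain equations [16].

**Theorem 1.** *Suppose that $a_e\le Rd_e$ on every face, and choose*

$$L_u=0,\qquad L_v=\tfrac12K_u-\beta.$$

*Then every sweep of (3) after the first multiplies the energy-norm error by at most $R/(R+2)$.*

*Proof.* Put $S=D-CA^{-1}B$ and $Q=D+L_v=K_v+\frac12K_u$. After a sweep, the error satisfies $Ae_u+Be_v=0$. Its energy is therefore $e_v^\top Se_v$, and the next sweep maps $e_v$ to $(I-Q^{-1}S)e_v$.

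The quantity $v^\top Sv$ is the minimum of (1) over $u$. Dropping two of the sums gives a lower bound, and choosing $u=v$ gives an upper bound:

$$K_v\preceq S\preceq K_v+K_u.$$

Since $K_u\preceq RK_v$,

$$|v^\top(S-Q)v|\le\tfrac12v^\top K_uv\le\frac R{R+2}\,v^\top Qv.$$

This bounds the eigenvalues of $I-Q^{-1}S$, which is self-adjoint in the $S$ inner product. ∎

**Remark 1.** The two fields can be exchanged. If one mobility dominates the other everywhere, the rate is at most $1/3$, whatever the heterogeneity and the transfer coefficient. In a difficult medium, each mobility must therefore be much larger than the other somewhere.

### 4.2. Exact schemes

We use the following nested dissection. The whole grid is the rectangle of generation zero. Removing the middle row and the middle column of a rectangle, which form its *cross*, leaves at most four rectangles of the next generation. There are at most $1+\log_2N$ generations. In generation $j$, all side lengths are at most $2^{-j}N$ and differ by at most one.

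**Theorem 2.** *For every medium there is an exact segregated scheme of range zero with $O(\log N)$ solves. For the corresponding one-dimensional problem, four solves suffice.*

*Proof.* In one dimension, $\mathcal A$ is block tridiagonal with invertible $2\times2$ off-diagonal blocks. Let $\Phi_i$ be the matrix solution of the first $N-1$ homogeneous block equations, with $\Phi_1=I$. The $j$-th block column of $\mathcal A^{-1}$ satisfies these equations in the rows before $j$. Hence $(\mathcal A^{-1})_{ij}=\Phi_i\Psi_j^\top$ for $i\le j$, with suitable matrices $\Psi_j$. By symmetry,

$$w(i)=\Phi_i\sum_{j\ge i}\Psi_j^\top f(j)+\Psi_i\sum_{j<i}\Phi_j^\top f(j).$$

This needs four scalar cumulative sums, each of which is a bidiagonal solve.

In two dimensions, eliminate the crosses from the last generation to the first, and then substitute back. This writes $\mathcal A^{-1}$ as a product of $O(\log N)$ factors $I+\sum_\Gamma T_\Gamma$. Each sum runs over the rectangles of one generation, and $T_\Gamma$ reads and writes only on the cross of $\Gamma$ and on the ring of cells around $\Gamma$.

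Split each sum by fields, by the six segments that make up the cross and the ring, and by the four parity classes of rectangles. It remains to perform the following task with $O(1)$ solves: in each of a family of disjoint rectangles of bounded aspect ratio, apply an arbitrary matrix from one row or column to another.

To map a row to a column, copy each input along its column, multiply cellwise by the matrix entries, and sum along the rows. Copying and summing each take one solve, with a matrix of range one that is unit triangular in a suitable ordering. A map from a column to a row is treated likewise. A map between parallel lines is a sum of boundedly many maps that factor through a perpendicular line. All remaining operations are cellwise. ∎

## 5. Lower bounds for general segregated schemes

Throughout this section $k,r\ge1$ and $s=(k+1)r$. We first bound the information that one solve can bring into a rectangle. We then describe a layout that serves for both lower bounds.

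### 5.1. A rank estimate

Let $\Gamma$ be a rectangle of width $X$ and height $Y$. Write $\Gamma^p$ for its enlargement by $p$ cells on each side.

Fix a scheme, and let $f$ depend linearly on a parameter $\xi\in\mathbb R^n$. Each value $y_j(x)$ is then a linear functional of $\xi$, which we identify with a vector in $\mathbb R^n$. Put $V_0(\Gamma)=\{0\}$ and

$$V_t(\Gamma)=\operatorname{span}\{y_j(x):1\le j\le t,\ x\in\Gamma^{(k+1-j)r}\}.$$

These spaces increase with $t$ and with $\Gamma$.

**Lemma 1.** *Suppose that $\Gamma^s$ lies in the grid and that $f$ vanishes on it for every $\xi$. Then*

$$\dim V_t(\Gamma)-\dim V_{t-1}(\Gamma)\le2(X+Y)+8s. \tag{5}$$

*If $\xi\perp V_k(\Gamma)$, then $f,y_1,\dots,y_k$ vanish on $\Gamma^r$, and $\tilde w$ vanishes on $\Gamma$.*

*Proof.* The last statement follows from the definitions. For (5), put $p=(k+1-t)r$ and let $\xi\perp V_{t-1}(\Gamma)$. Then $f,y_1,\dots,y_{t-1}$ vanish on $\Gamma^{p+r}$, so $Q_ty_t=0$ on $\Gamma^p$.

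These equations are linearly independent because $Q_t$ is invertible. They involve only the values of $y_t$ on $\Gamma^{p+1}$. Those values therefore lie in a space of dimension

$$\#\Gamma^{p+1}-\#\Gamma^p=2(X+Y)+8p+4\le2(X+Y)+8s.$$

This bounds the rank of $\xi\mapsto y_t|_{\Gamma^p}$ on $V_{t-1}(\Gamma)^\perp$. The kernel of that map is $V_t(\Gamma)^\perp$. ∎

### 5.2. Nested blocks

A *block* is a rectangle of $X\times Y$ cells with $n$ marked nodes, its *ports*, such that

$$2(X+Y)+8s\le\tfrac34n. \tag{6}$$

The ports lie in the first and last columns, and they come in pairs that fill a cell. The block of level zero has $X=2$ and $Y=8s+4$, and all its $32s+16$ nodes are ports.

**Fans.** Take port cells in one column, numbered upwards. Choose columns $c_1<c_2<\cdots$ at or to the right of it, with $c_{i+1}\ge c_i+2$. From the $i$-th cell draw two paths.

* The path from the $v$-node runs right in layer $v$ to column $c_i$, and then down.
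* The path from the $u$-node runs right in layer $u$ to column $c_i+1$, changes to layer $v$, and then runs down.

These paths are disjoint, since the horizontal parts in lower rows end before column $c_i$. We call them *leads*, and call the family, or its mirror image, a *fan*.

**The recursion.** Suppose that the block of level $\ell$ has size $X\times Y$ and $m$ ports. Given an even integer $M\ge m$ and an integer $q\ge1$, we construct level $\ell+1$ in three steps.

1. A *module* has height $M+Y$ and width $W=M+q(X+4Y)$. The $u$-nodes of its lowest $M$ rows form $M$ horizontal *tracks*. In the upper $Y$ rows, the first $M$ columns are reserved. They are followed by $q$ copies of the level-$\ell$ block, the *children*, each with $2Y$ free columns on either side. Fans lead the ports of each child through these free columns to the bottom row. Each of these leads passes over every track, in the other layer.

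2. A *shelf* consists of 16 modules side by side, below $8M$ further rows. The $16M$ nodes in the first column of these rows are ports. One fan leads them through the $16M$ reserved columns to the bottom row. The $M$ leads that enter a module are assigned one-to-one to its tracks. Their ports form a *group*.

3. Stack $g=\lceil18W/M\rceil$ shelves, and place the mirror image of the stack on its right. This is the new block.

The new block has $n'=32gM$ ports, width $X'=32W$, and height $Y'=g(9M+Y)\le10gM$. Since $s\le W$,

$$2(X'+Y')+8s\le72W+20gM\le24gM=\tfrac34n'.$$

Thus (6) is preserved. All port numbers are multiples of 16, and

$$n'\le608W\le608(M+2qm). \tag{7}$$

**The full layout.** Take a top block with $n\le N$ ports. By (6), it fits in the grid with a margin of at least $s+1$ cells. Give each of its ports a horizontal lead, in the port's own layer, running outwards to the side of the grid. The last node of this lead is a *root*. The top block has *depth* zero, its children have depth one, and so on.

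The *conductor* of a port consists of its outer lead and, if its block has positive level, its inner lead and the assigned track. The inner lead and the track share a cell, so each conductor is connected. By construction, different conductors are disjoint.

Both media below depend on a small parameter $\eta>0$. They have conductance $1/\eta$ on every edge inside a conductor, and conductance $1$ on the boundary edge at each root. We apply the source $\xi_j$ at the $j$-th root, and no other source. Lemma 1 then applies to every block.

This source is equivalent to the boundary value $\xi_j$ on the root's boundary edge. For $|\xi|\le1$, the maximum principle bounds all pressures by one. Hence $\|w\|_{\mathcal A}^2=f\cdot w\le\sqrt n$, and

$$w\text{ varies by }O(\sqrt\eta)\text{ on any set connected by edges of conductance }1/\eta. \tag{8}$$

All limits $\eta\to0$ are taken with the grid and the layout fixed.

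### 5.3. Failure of uniform convergence

Let $\log^*N$ be the number of times that $\log_2$ must be applied to $N$ to obtain a value at most one.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon<1$ and*

$$\log^*N\ge\log^*r+C_0k/\varepsilon.$$

*Then there is a medium on the $N\times N$ grid for which every segregated scheme with $k$ solves and range $r$ has error factor at least $1-\varepsilon$.*

*Proof.* Replacing $r$ by $r\lceil1/\varepsilon\rceil$ changes $\log^*r$ by $O(1/\varepsilon)$, so we may assume that $r\ge1/\varepsilon$. Put

$$\gamma=\frac{\varepsilon}{4k},\qquad\sigma=\frac{\varepsilon}{64k},\qquad J=\lfloor64k/\varepsilon\rfloor+1.$$

*Step 1: the medium.* Build a top block of level $J$, choosing at each step

$$M=2m^{k+6},\qquad q=\binom Mm.$$

Every port number $m$ is at least $80$ and at least $32k/\varepsilon$. Therefore

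$$1/\sigma\le2m,\qquad1+1/\gamma\le m,\qquad1+m^2/\gamma^2\le m^4. \tag{9}$$

Also $M\le m^m$ and $q\le m^{m^2}$, so (7) gives $n'\le2^{2^m}$. The top block thus satisfies $\log^*n\le2J+\log^*(32s+16)$. It fits in the grid if $C_0$ is large enough.

In each module, index the children by the $m$-element sets of tracks. Match the $m$ outer leads of a child with the tracks in its set. Give conductance $1/\eta$ to the transfer edge where each lead crosses its matched track. Give conductance $\eta$ to all edges not yet specified.

The edges of conductance $1/\eta$ now form $n$ disjoint connected *wires*, each containing one root. The ports of any block lie on distinct wires. Moreover, any $m$ wires of a group are exactly the wires of some child.

Summing the equations over wire $j$ and using (8), we obtain, uniformly for $|\xi|=1$,

$$w=\xi_j+o(1)\text{ on wire }j,\qquad\|w\|_{\mathcal A}=1+o(1). \tag{10}$$

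For any vector $z$ and any node $\nu$ on a wire, Cauchy–Schwarz along a path to the ground gives

$$|z(\nu)|^2\le(1+2N^2\eta)\|z\|_{\mathcal A}^2. \tag{11}$$

*Step 2: reduction to one port.* Fix a scheme. Let $P_t^\Gamma$ be the orthogonal projection onto $V_t(\Gamma)$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. We claim that some block $\Gamma$ has a port on a wire $j$ with

$$|P_k^\Gamma e_j|^2<\varepsilon. \tag{12}$$

Given (12), let $\xi$ be the unit vector in the direction of $(I-P_k^\Gamma)e_j$. Then $\xi_j>\sqrt{1-\varepsilon}$, while $\tilde w$ vanishes at the port by Lemma 1. By (10) and (11), the error factor is at least $\sqrt{1-\varepsilon}-o(1)$. The remainder does not depend on the scheme, so one small $\eta$ proves the theorem.

Suppose, then, that (12) fails at every port of every block. Define the potential

$$\phi_\Gamma(j)=\sum_{t=1}^k|P_t^\Gamma e_j|^2\in[0,k].$$

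It cannot increase from a block to a child. We prove by induction on $i=0,\dots,J$ that

$$\text{in some block of depth }i,\text{ a fraction at least }\sigma\text{ of the wires satisfy }\phi_\Gamma(j)\le k-i\varepsilon/64. \tag{13}$$

This is true for $i=0$ and impossible for $i=J$.

*Step 3: choice of a child.* Let $\Gamma$ satisfy (13) with $i<J$. Some group contains at least $\sigma M\ge m^{k+5}$ of the wires counted in (13). Write $P_t=P_t^\Gamma$ and $E_t=P_t-P_{t-1}$. The $E_t$ are mutually orthogonal projections.

For each of these wires, round the $k$ numbers $|E_te_j|^2$ down to multiples of $\gamma$. By (9), there are at most $m^k$ outcomes. Hence at least $m^5$ wires share one outcome $(\alpha_1,\dots,\alpha_k)$. Since (12) fails,

$$\sum_t\alpha_t\ge\varepsilon-k\gamma.$$

Say that two of these wires $j,j'$ conflict if $|\langle E_te_j,e_{j'}\rangle|>\gamma/m$ for some $t$. We have

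$$\sum_t\sum_{j'}\langle E_te_j,e_{j'}\rangle^2\le1,$$

so each wire conflicts with at most $m^2/\gamma^2$ others. By (9), a greedy choice gives a set $\mathcal I$ of $m$ wires without conflicts.

By Gershgorin's theorem, the Gram matrix of $(E_te_j)_{j\in\mathcal I}$ has all eigenvalues at least $\alpha_t-\gamma$. Let $\Gamma'$ be the child whose wires are $\mathcal I$, and denote its projections by $P_t'$ and $E_t'$.

*Step 4: decrease of the potential.* By (5) and (6), $E_t'$ has rank at most $3m/4$. The Eckart–Young theorem gives

$$\sum_{j\in\mathcal I}|(E_t-E_t')e_j|^2\ge\frac m4(\alpha_t-\gamma).$$

Summed over $t$, the right-hand side is at least $\frac m4(\varepsilon-2k\gamma)=m\varepsilon/8$.

On the other hand, $E_t-E_t'=(P_t-P_t')-(P_{t-1}-P_{t-1}')$ and $V_t(\Gamma')\subseteq V_t(\Gamma)$. Hence

$$\sum_t|(E_t-E_t')e_j|^2\le4\sum_t|(P_t-P_t')e_j|^2=4\big(\phi_\Gamma(j)-\phi_{\Gamma'}(j)\big).$$

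The mean decrease of the potential over $\mathcal I$ is therefore at least $\varepsilon/32$. Each decrease lies in $[0,k]$, so a fraction at least $\sigma$ of them are at least $\varepsilon/64$. This proves (13) for $i+1$. ∎

**Remark 2.** Consequently, no choice of range-one relaxation operators in (3) can give a bound

$$\|w^p-w\|_{\mathcal A}\le\theta_p\|w^0-w\|_{\mathcal A},\qquad\theta_p\to0,$$

with $\theta_p$ independent of the mesh and the medium. Krylov or Anderson acceleration of a stationary iteration does not help. For the source constructed above and $w^0=0$, all iterates computed with at most $k$ solves vanish at the same port. So does any linear combination of them, even with data-dependent weights.

### 5.4. Finite termination

With the exact Schur complement, block elimination solves (2) in one step. We now show that the cost of imitating this in Theorem 2 has the optimal order. We replace the exponentially many children of a module by a fixed number of children, which receive weighted averages of the track pressures. The following lemma is a special case of the results in [10, 11]. We include its short proof.

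**Lemma 2.** *Let $m$ be a multiple of 16, $M=8m$ and $q=2048$. There are $m\times M$ matrices $U_1,\dots,U_q$, with positive entries and unit row sums, such that every subspace $F\subseteq\mathbb R^M$ of dimension at least $m$ satisfies $\dim U_iF\ge7m/8$ for some $i$.*

*Proof.* Identify $\mathbb R^M$ with the polynomials of degree less than $M$. Let $U_i$ evaluate at the points $2^{im+a}$, $0\le a<m$, with its rows scaled to have sum one.

Put $h=15m/16$, and choose $p_1,\dots,p_h\in F$ with distinct degrees. The polynomial

$$\Delta(z)=\det\big[p_b(2^az)\big]_{0\le a<h,\ 1\le b\le h}$$

has degree less than $8m^2$. It is nonzero, since its leading coefficient is a nonzero multiple of a Vandermonde determinant in the numbers $2^{\deg p_b}$.

If $\dim U_iF<7m/8$, the matrix has corank greater than $m/16$ at each point $z=2^{im+c}$ with $0\le c\le m/16$. The order of vanishing of $\Delta$ is at least the corank. If this happened for every $i$, then $\Delta$ would have more than $q(m/16)^2=8m^2$ zeros, counted with multiplicity. ∎

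**Theorem 4.** *If $N\ge2^{23k}r$, there is a medium on the $N\times N$ grid for which no segregated scheme with $k$ solves and range $r$ is exact.*

*Proof.* Build a top block of level $k-1$ with $M=8m$ and $q=2048$. By (7), $n'\le2^{22}m$. The block of level zero has at most $80kr$ ports, so the top block has at most $2^{23k}r$.

Consider a block of depth $p\ge1$ that is the $i$-th child in its module. Where the outer lead of its $a$-th port crosses the $b$-th track, give the transfer edge conductance $\eta^p(U_i)_{ab}$. Give conductance $\eta^k$ to all edges not yet specified.

Sum the equations over the conductor of this port and divide by $\eta^p$. All other edges leaving the conductor have conductance $O(\eta^{p+1})$. By (8), the pressure $w_a$ at the port and the pressures $w_b$ at the ports of the parent's group satisfy

$$w_a=\sum_b(U_i)_{ab}w_b+o(1).$$

At the top block, the same summation shows that the port pressures tend to $\xi$. Thus the port pressures of every block $\Gamma$ have a limit $G_\Gamma\xi$, linear in $\xi$. The map $G_\Gamma$ is the identity at the top. For a child, it is obtained by applying $U_i$ to the components of the parent's map in the relevant group.

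Suppose that an exact scheme exists for each $\eta$ in a sequence tending to zero. Pass to a subsequence along which the projections onto all spaces $V_t(\Gamma)$ converge, and keep the same notation for the limit spaces. They still increase with $t$ and $\Gamma$, and they satisfy (5). By exactness and Lemma 1,

$$G_\Gamma=0\text{ on }V_k(\Gamma)^\perp\quad\text{for every block }\Gamma. \tag{14}$$

Write $n_\Gamma$ for the number of ports of $\Gamma$. We show that for each $t=1,\dots,k$, some block of depth $t-1$ satisfies

$$\dim G_\Gamma\big(V_t(\Gamma)^\perp\big)\ge n_\Gamma/8. \tag{15}$$

For $t=1$, this follows from (5) and (6). Assume (15) for some $t<k$. The coordinate projection of this image onto some group has dimension at least $M/8=m$. By Lemma 2, a child $\Gamma'$ satisfies

$$\dim G_{\Gamma'}\big(V_t(\Gamma')^\perp\big)\ge\dim G_{\Gamma'}\big(V_t(\Gamma)^\perp\big)\ge7m/8.$$

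By (5) and (6), passing to $V_{t+1}(\Gamma')^\perp$ loses at most $3m/4$ dimensions. At least $m/8$ remain, which proves (15) for $t+1$. For $t=k$, (15) contradicts (14). ∎

## 6. The symmetric additive case

For a common class of preconditioners, a much simpler medium gives a much larger lower bound. Call an invertible symmetric matrix $Q$ a *diffusion–reaction matrix* if

$$y^\top Qy=\sum_ec_e(\nabla_ey)^2+\sum_xc_xy(x)^2,\qquad c_e,c_x\ge0.$$

A *symmetric additive preconditioner with $k$ solves and range $r$* has the auxiliary-space form [17]

$$\mathcal B=\sum_{t=1}^k\Pi_tQ_t^{-1}\Pi_t^\top,\qquad\Pi_t=\begin{bmatrix}\Pi_{t,u}\\\Pi_{t,v}\end{bmatrix}. \tag{16}$$

Each $Q_t$ is a diffusion–reaction matrix. For each $t$, at least one of $\Pi_{t,u}$ and $\Pi_{t,v}$ has range $r$. The other is arbitrary, which allows exact back-substitution. We write $\kappa(\mathcal{BA})$ for the ratio of the extreme eigenvalues, with value $\infty$ if $\mathcal B$ is singular.

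For example, the symmetric form of the iteration in Theorem 1 is

$$\mathcal B=\begin{bmatrix}I\\0\end{bmatrix}A^{-1}\begin{bmatrix}I\\0\end{bmatrix}^\top+\begin{bmatrix}-A^{-1}B\\I\end{bmatrix}\big(K_v+\tfrac12K_u\big)^{-1}\begin{bmatrix}-A^{-1}B\\I\end{bmatrix}^\top. \tag{17}$$

It has $k=2$ and $r=0$. Replacing $K_v+\frac12K_u$ by $S$ gives $\mathcal A^{-1}$. The eigenvalue bounds in the proof of Theorem 1 therefore yield $\kappa(\mathcal{BA})\le1+R$.

**Theorem 5.**

*(a) Let $k\ge1$, $r\ge0$, $R\ge1$ and $(k+1)(4r+1)\le N-2$. There is a medium with all coefficients in $\{1,R\}$ for which every preconditioner (16) satisfies*

$$\kappa(\mathcal{BA})\ge\frac R{540N^9}.$$

*(b) For every medium and every $\delta>0$, there is a preconditioner (16) with $k\le8N$, $r=0$ and $\kappa(\mathcal{BA})\le1+\delta$.*

*Proof of (a).* For $2r+2\le j\le N-2r-1$, let wire $j$ consist of row $j$ in layer $u$, column $j$ in layer $v$, and both nodes of the four *end cells* $(1,j)$, $(N,j)$, $(j,1)$ and $(j,N)$. These $n=N-4r-2$ wires are disjoint and connected, and each has $2N+4$ nodes. Give conductance $R$ to the edges inside a wire and $1$ to all other edges.

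Choose one node on each wire, and let $Gz\in\mathbb R^n$ list the values of $z$ at these nodes. For $|\xi|=1$, put $f=G^\top\xi$. Let $z$ equal $\xi_j$ on wire $j$ and zero elsewhere. Every node has five edges, so $\|z\|_{\mathcal A}^2\le10(2N+4)\le30N$. Since $f\cdot z=1$,

$$f^\top\mathcal A^{-1}f\ge\frac1{30N}. \tag{18}$$

Also, by Cauchy–Schwarz, any vector $z$ varies on a wire by at most

$$\sqrt{3N/R}\,\|z\|_{\mathcal A}. \tag{19}$$

*Step 1: a planar obstruction.* Put $h=4r+1$. Call a face-connected set of cells *spanning* if it comes within distance $r$ of all four end cells of some wire. We claim that there are no $h+1$ disjoint spanning sets.

Suppose that there are. Extend each of them to the four sides of the grid by straight stubs of at most $r$ cells, starting near the end cells. Horizontal stubs lie in rows $r+2,\dots,N-r-1$. Vertical stubs lie in the first or last $r$ rows, so the two kinds never meet.

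A left–right path of cells meets every bottom–top path. Hence, for each ordered pair $(F,F')$ of distinct sets, a horizontal stub of $F$ meets $F'$, or a vertical stub of $F'$ meets $F$. Each cell of a stub accounts for at most one ordered pair. This gives $(h+1)h\le4r(h+1)$, which is false.

*Step 2: approximation by a tree.* We may assume that $\mathcal B$ is invertible, and scale it so that $\lambda_{\max}(\mathcal{BA})=1$. Fix one term $\Pi Q^{-1}\Pi^\top$. It is bounded above by $\mathcal A^{-1}$, so $\|\Pi y\|_{\mathcal A}\le\|y\|_Q$ for all $y$.

View $Q$ as a connected network on the cells and the ground. It has at most $3N^2$ edges, whose weights we denote by $c_e$. Let $T$ be a spanning tree of maximum weight. For $e\in T$, let $F_e$ be the set of cells that $e$ separates from the ground in $T$, and put

$$y_e=c_e^{-1/2}\mathbf 1_{F_e},\qquad z_e=\Pi y_e.$$

The $N^2$ vectors $y_e$ form an orthonormal basis for the energy of the tree, which is at most the energy of $Q$. Moreover, no edge leaving $F_e$ is heavier than $e$. Therefore

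$$\Pi Q^{-1}\Pi^\top\preceq\sum_{e\in T}z_ez_e^\top,\qquad\|z_e\|_{\mathcal A}\le\|y_e\|_Q\le\sqrt3N. \tag{20}$$

*Step 3: one solve controls at most $h$ directions.* We show that all vectors $Gz_e$ lie within distance

$$\tau_0=3(h+1)N^2/\sqrt R$$

of a subspace of dimension at most $h$. This is clear if they span at most $h$ dimensions. Otherwise, choose tree edges $e_0,\dots,e_h$ that maximise the volume spanned by the vectors $Gz_{e_i}$. Let $\tau$ be the smallest distance of one of these vectors from the span of the other $h$. By maximality, every $Gz_e$ lies within $\tau$ of that span.

Suppose that $\tau>\tau_0$. Deleting $e_0,\dots,e_h$ from $T$ leaves $h+1$ components that do not contain the ground. They are disjoint, face-connected sets of cells. The indicator of each such set $F$ lies in the span of the $y_{e_i}$. Thus a nonzero multiple of $\Pi\mathbf 1_F$ has the form

$$z=\sum_i\lambda_iz_{e_i},\qquad\max_i|\lambda_i|=1.$$

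Then $|Gz|\ge\tau$, so $z$ has absolute value at least $\tau/\sqrt N$ at a node of some wire. By (19) and (20), it varies on that wire by at most $\tau_0/\sqrt N$. Hence $z$ is nonzero in both fields at all four end cells.

One component of $\Pi$ has range $r$, so $F$ is spanning. This holds for all $h+1$ sets, contradicting Step 1. Thus $\tau\le\tau_0$.

*Step 4: conclusion.* The hypothesis gives $kh<n$. Choose a unit vector $\xi$ orthogonal to the $k$ subspaces from Step 3, and put $f=G^\top\xi$. Since $h+1\le N$ and $k(h+1)\le2N$, (20) gives

$$f^\top\mathcal Bf\le kN^2\tau_0^2\le18N^8/R.$$

Together with (18), this yields $\lambda_{\min}(\mathcal{BA})\le540N^9/R$.

*Proof of (b).* Order the nodes by the crosses of Section 4.2, from the last generation to the first. Apply Gram–Schmidt to the unit vectors in the energy inner product. This gives a basis with $\mathcal A^{-1}=\sum zz^\top$. Rectangles of the same generation are not adjacent, so a basis vector belonging to the cross of $\Gamma$ is supported in $\Gamma$.

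A cross of generation $j$ has fewer than $4N2^{-j}$ nodes. The basis therefore splits into fewer than $8N$ families, each with at most one vector $z_\Gamma$ from each rectangle of a single generation.

For one family, let $\Pi$ be cellwise multiplication by $\sum_\Gamma z_\Gamma$. Let $Q$ have weight $1/\eta$ on the faces inside these rectangles and zero on the other faces. Give it unit reaction in one cell of each rectangle and in every cell outside the rectangles. As $\eta\to0$, the block of $Q^{-1}$ on $\Gamma$ tends to $\mathbf 1_\Gamma\mathbf 1_\Gamma^\top$, so

$$\Pi Q^{-1}\Pi^\top\to\sum_\Gamma z_\Gamma z_\Gamma^\top.$$

Summing over the families gives $\mathcal B\to\mathcal A^{-1}$. ∎

**Remark 3.** For fixed $k\ge2$ and $r$, take $N=(k+1)(4r+1)+2$ in part (a) and compare with (17). Over all grids and all media with $R^{-1}\le a_e/d_e\le R$, the worst-case condition number of the best preconditioner (16) is $\Theta(R)$. The constants depend only on $k$ and $r$. We have not tried to optimise the factor $540N^9$.

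## 7. Conclusions

For the dual-porosity model, a five-point relaxation operator removes all dependence on the mesh and the transfer coefficient, leaving only the mobility ratio. In two dimensions, no scheme of the form (4) with a bounded number of solves and fixed range also removes this last dependence. In the worst case, exact solution takes $\Theta(\log N)$ scalar solves, and a robust preconditioner of the form (16) takes $\Theta(N)$. One-dimensional tests cannot reveal the general obstruction, since four solves are then exact.

For a fixed error reduction by general schemes, the bounds $\Omega(\log^*N)$ and $O(\log N)$ do not match. The media in Theorem 3 are also extreme: the theorem excludes a uniform convergence estimate, but does not predict iteration counts on practical grids. The lower bounds do not address scalar solves with wider stencils or on finer grids, transmissibilities restricted to harmonic averages of cell values, or three-dimensional problems.
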